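# The Critical Cooling Rate of Gaussian Process Thompson Sampling for Efficient Global Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

With a fixed sampling scale, Gaussian process Thompson sampling (GP-TS) can miss the minimax rate of noiseless optimization by a factor $\sqrt{\log N}$, where $N$ is the evaluation budget. We study what happens when the scale is lowered over time, like the temperature in simulated annealing. Let the scale in round $n$ be $v_n\sim\theta/\sqrt{2\log n}$, and let the objective lie in the ball of radius $B$ of a Matérn reproducing kernel Hilbert space (RKHS). For every smoothness $\nu>0$ and dimension $d$, we prove a sharp transition at $\theta=B$. If $\theta>B$, the worst-case expected regret of the best query has the minimax order $N^{-\nu/d}$, with no logarithmic factor and no capping of samples. If $\theta<B$, it does not tend to zero. For any $\theta>0$, almost every run either converges at least at the minimax rate or ends in a trap, whose depth is an explicit RKHS energy barrier. For $\nu<1$, the largest such depth is the exact critical constant of each individual objective, in analogy with Hajek's theorem. We also remove the $\sqrt{\log N}$ factor from the cumulative regret, and give a schedule that attains the minimax simple regret rate without knowledge of $B$.

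## 1 Introduction

Efficient global optimization seeks the maximum of a deterministic function $f$ from $N$ exact evaluations. Performance is measured by the gap between the maximum and the best observed value. Over a ball of radius $B$ in a Matérn RKHS, the smallest achievable worst-case gap has order $N^{-\nu/d}$ [4].

GP-TS chooses each query by maximizing a random function: the posterior mean plus $v$ times a centered posterior sample. Wang, Zheng, Wang and Ng [19] analyzed this rule for a fixed scale $v$. Their regret bound has the form

$$
C\,\bigl(B+v\sqrt{\log N}\bigr)\,(pN)^{-\nu/d},\qquad p=\Phi(-B/v),\tag{1}
$$

where $\Phi$ is the standard normal distribution function. Here $p$ is a lower bound on the probability that a sample is optimistic at the maximizer. They proved that the factor $\sqrt{\log N}$ is necessary for the one-dimensional Matérn-$5/2$ kernel, because samples overshoot on suboptimal plateaus. They then removed it by capping every sample with an upper confidence bound.

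The overshoot is proportional to $v$, so one might simply reduce $v$. The bound (1) suggests that this cannot work. A scale of order $1/\sqrt{\log N}$ makes $p$ polynomially small, and no choice of $v$ brings (1) below the order $N^{-\nu/d}\sqrt{\log N}$. This leads to our question: *Can cooling alone make GP-TS minimax optimal, and how fast can it be cooled before it stops converging?*

We show that the factor $p^{-\nu/d}$ in (1) can be deleted once $pN$ exceeds a multiple of $\log^3N$. The reason is that rare optimistic samples are informative. Suppose that a typical sample stays below some level, and that an unusually large value at a point $z$ lifts the sample above that level. With constant probability, the resulting query either has a value close to that level or has posterior correlation at least $c/\log N$ with $z$. About $\log^3N$ queries of the second kind determine $f(z)$ to polynomial accuracy. The scale can therefore be lowered until optimistic rounds almost disappear, which happens at $v_n\approx B/\sqrt{2\log n}$.

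The contributions are the following.

1. **Minimax rates by cooling.** For kernels with polynomially decaying widths, we prove the bound (1) without the factor $p^{-\nu/d}$, on finite and continuous decision domains (Theorem 1). For Matérn kernels, cooling with $\theta>B$ gives the minimax simple regret, and also the minimax cumulative regret when $\nu\neq d$ (Corollary 1). A schedule with reheating needs no norm bound (Corollary 2).

2. **The exact critical constant.** For every Matérn kernel, cooled GP-TS converges almost surely on all objectives of norm at most $B$ if and only if $\theta\ge B$. The worst-case expected regret is $\Theta(N^{-\nu/d})$ above this value and $\Theta(1)$ below it (Theorem 4).

3. **A depth for individual objectives.** For $\theta>0$, almost every run either attains the rate $N^{-\nu/d}$ or ends in a trap of depth at least $\theta$ (Theorem 2). For $\nu<1$, failure has positive probability whenever a trap deeper than $\theta$ exists (Theorem 3).

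### 1.1 Related Work

**Noiseless convergence rates.** Bull [4] identified the minimax rate. Vazquez and Petit [18] proved that expected improvement attains it, and their bound on posterior uncertainty along query sequences underlies both [19] and this paper. The closest work is [19], whose setting we adopt. Table 1 compares the results.

| Sampling rule | Worst-case expected simple regret | Reference |
|---|---|---|
| Fixed scale | $O(N^{-\nu/d}\sqrt{\log N})$, tight for $\nu=5/2$, $d=1$ | [19] |
| Fixed scale, samples capped using a norm bound | $\Theta(N^{-\nu/d})$ | [19] |
| Cooling with $\theta>B$ | $\Theta(N^{-\nu/d})$ | Theorem 4 |
| Cooling with $\theta<B$ | $\Theta(1)$ | Theorem 4 |
| Cooling with reheating, no norm bound | $\Theta(N^{-\nu/d})$ | Corollary 2 |

*Table 1. Best-query regret of GP-TS over a Matérn RKHS ball of radius $B$.*

For noiseless cumulative regret with $\nu>1$, Takeno and Iwazaki [17] bound GP-TS by $\widetilde O(N^{1-\nu/d})$, $O(\log^{5/2}N)$ and $O(\sqrt{\log N})$ when $\nu<d$, $\nu=d$ and $\nu>d$. They single out the extra $\sqrt{\log N}$ as a drawback relative to the upper confidence bound rule GP-UCB. Cooling gives $O(N^{1-\nu/d})$, $O(\log N)$ and $O(1)$. At $\nu=d$, GP-UCB has bounded regret [14], which our bound does not match.

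**The scale of Thompson sampling.** Frequentist analyses with noise usually inflate the posterior [8, 16]. In the other direction, Chapelle and Li [6] observed empirically that a sharper posterior can lower regret at some risk of failure, and Jin et al. [13] obtained optimal finite-armed bounds by sampling less often. Hajek [12] proved that simulated annealing with temperature $c/\log n$ converges exactly when $c$ is at least the largest depth of a nonglobal local optimum. That theorem is the model for Section 4. In our setting the energy barriers change with every observation, and we do not use its Markov chain argument.

## 2 Background

Let $\mathcal X=[0,1]^d$. In round $n$ the algorithm queries $x_n\in\mathcal X$ and observes $f(x_n)$. Write $f^*=\max_{\mathcal X}f$ and $y_N^*=\max_{n\le N}f(x_n)$. The simple and cumulative regrets are

$$
r_N=f^*-y_N^*,\qquad R_N=\sum_{n=1}^N\bigl(f^*-f(x_n)\bigr).
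$$

The objective is fixed, and all randomness comes from the algorithm.

### 2.1 GP Posterior and its RKHS Geometry

Let $\mathcal H_k$ be the RKHS of a kernel $k$, with norm $\|\cdot\|$, and let $k_x=k(x,\cdot)$. For $A\subseteq\mathcal X$, let $P_A$ be the orthogonal projection onto the closed span of $\{k_x:x\in A\}$. The complementary projection $P_A^\perp$ maps onto the functions that vanish on $A$. The posterior mean, covariance and standard deviation given the values on $A$ are

$$
\mu_A=P_Af,\qquad c_A(x,x')=\langle P_A^\perp k_x,P_A^\perp k_{x'}\rangle,\qquad s_A(x)=\|P_A^\perp k_x\|.
$$

For $A=\{x_1,\dots,x_n\}$ we write $P_n,\mu_n,c_n,s_n$. Enlarging $A$ never increases $s_A$. By the Cauchy–Schwarz inequality,

$$
|g(x)-P_Ag(x)|\le\|g\|\,s_A(x),\qquad g\in\mathcal H_k.\tag{2}
$$

If $s_{n-1}(x_n)>0$, the variance is updated by

$$
s_n(z)^2=s_{n-1}(z)^2-\frac{c_{n-1}(x_n,z)^2}{s_{n-1}(x_n)^2}.\tag{3}
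$$

### 2.2 Regularity Assumptions

The following three assumptions are those of [19] and hold throughout.

**Assumption 1.** The kernel is continuous and positive semidefinite, $k(x,x)\le1$, and $\|f\|\le B$.

**Assumption 2.** There are $C_K,\alpha>0$ such that, for each $m\ge1$, the Kolmogorov width $\inf_{\dim V\le m}\sup_x\operatorname{dist}(k_x,V)$ is at most $C_Km^{-\alpha}$.

**Assumption 3.** There are $L_k>0$ and $\zeta\in(0,1]$ such that $\|k_x-k_{x'}\|\le L_k|x-x'|^\zeta$.

For a Matérn kernel of smoothness $\nu$ with $k(x,x)\le1$, Assumptions 2 and 3 hold with $\alpha=\nu/d$ [19, Proposition 1]. Its RKHS is the Sobolev space $H^\tau((0,1)^d)$ with $\tau=\nu+d/2$, up to equivalence of norms [4, 20]. In particular, it contains all smooth functions. A smooth bump of height one and radius $h\le\sqrt d$ has norm at most $Ch^{-\nu}$. Applying (2) to such a bump gives, for nonempty closed $A$,

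$$
s_A(x)\ge c\operatorname{dist}(x,A)^\nu.\tag{4}
$$

### 2.3 Gaussian Process Thompson Sampling with a Cooling Schedule

The decision domain $\mathcal D$ is either $\mathcal X$ or a nonempty finite subset of it. Fix deterministic scales $v_n>0$, and let $\mathcal F_{n-1}$ be the history before round $n$, including earlier samples. GP-TS draws

$$
Z_n\mid\mathcal F_{n-1}\sim\mathcal{GP}(0,c_{n-1}),\qquad G_n=\mu_{n-1}+v_nZ_n,\qquad x_n\in\operatorname*{arg\,max}_{x\in\mathcal D}G_n(x).
$$

We use continuous sample paths and measurable tie-breaking, which exist by [19, Appendix A]. On a finite domain, only the values of the path on $\mathcal D$ are needed. The schedule has **cooling constant** $\theta\in[0,\infty)$ if

$$
v_n\sqrt{2\log n}\longrightarrow\theta.
$$

## 3 Simple Regret Upper Bound under Rare Optimism

### 3.1 Key Lemmas

The first four lemmas are known results or routine variants. Lemma 1 is [19, Lemma 1], which builds on [18]. Proofs of Lemmas 2–4 are in Appendix A.

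**Lemma 1 (Innovation bound).** There is $C_{\rm sep}\ge1$, depending only on $C_K$ and $\alpha$, such that every query sequence and every finite nonempty set $I$ of rounds satisfy $\min_{n\in I}s_{n-1}(x_n)\le C_{\rm sep}|I|^{-\alpha}$.

**Lemma 2 (Normalized envelope).** For $0<\eta\le1/2$, let

$$
\Lambda_n(\eta)=\max_{x\in\mathcal X}\frac{|Z_n(x)|}{\max\{s_{n-1}(x),\eta\}},\qquad\lambda(\eta)=C_\lambda\sqrt{\log(1/\eta)}.
$$

For a constant $C_\lambda\ge2$ depending only on $d,L_k,\zeta$, and for all $t\ge0$,

$$
\mathbb E[\Lambda_n(\eta)\mid\mathcal F_{n-1}]\le\lambda(\eta),\qquad\mathbb P\bigl(\Lambda_n(\eta)>\lambda(\eta)+t\mid\mathcal F_{n-1}\bigr)\le e^{-t^2/2}.
$$

**Lemma 3 (Conditional counting).** Let $O_n\in\{0,1\}$ be $\mathcal F_n$-measurable, and let $I$ be a finite deterministic set of rounds. For every $m>0$,

$$
\mathbb P\Bigl(\sum_{n\in I}\mathbb E[O_n\mid\mathcal F_{n-1}]\ge m,\ \ \sum_{n\in I}O_n\le m/2\Bigr)\le e^{-m/8}.
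$$

**Lemma 4 (Anti-concentration).** Let $Y$ be a centered Gaussian process with unit variances and continuous paths on a nonempty compact metric space $S$, and let $a:S\to\mathbb R$ be continuous. For every $\epsilon>0$,

$$
\mathbb P\bigl(-\epsilon<\max_S(Y-a)<0\bigr)\le\epsilon\,\mathbb E\max_S|Y|.
$$

Lemma 4 is a dimension-free form of Nazarov's inequality [15, 7]. A bound of this type appears in [5, Lemma C.10].

The next lemma is the main tool. It says that making the sample large at $z$ need not create a high value at any point that is weakly correlated with $z$.

**Lemma 5 (Rare optimism is informative).** Fix a history before round $n$, and write $\mu,c,s$ for its posterior. Let $0<\eta\le1/2$, $t\ge0$ and $L\in\mathbb R$, and let $z\in\mathcal D$ satisfy $s(z)>0$. Put

$$
\rho=\frac1{8(t+3)\lambda(\eta)},\qquad S=\bigl\{x\in\mathcal D:\ s(x)\ge\eta,\ |c(x,z)|\le\rho\,s(x)s(z)\bigr\}.
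$$

If $\mathbb P(\max_{\mathcal D}G_n\ge L\mid\mathcal F_{n-1})\le1/4$, then

$$
\mathbb P\bigl(Z_n(z)\ge t\,s(z)\ \text{ and }\ G_n<L\text{ on }S\ \big|\ \mathcal F_{n-1}\bigr)\ge\tfrac16\Phi(-t).\tag{5}
$$

*Proof.* All probabilities are conditional on the history. We may assume that the compact set $S$ is nonempty. Let $\xi=Z_n(z)/s(z)$ and $e=c(\cdot,z)/s(z)$. The process $Z_n-\xi e$ is independent of the standard normal variable $\xi$. Take a further independent standard normal variable $\xi'$ and set

$$
\widetilde Z=Z_n+(\xi'-\xi)e.
$$

Then $\widetilde Z$ has the law of $Z_n$, and the pair $(\widetilde Z,\xi')$ is independent of $\xi$.

On $S$, define $a=(L-\mu)/(v_ns)$. Let $M=\max_S(\widetilde Z/s-a)$ and $\epsilon=1/(8\lambda(\eta))$. The hypothesis gives $\mathbb P(M<0)\ge3/4$. Lemmas 2 and 4 give $\mathbb P(-\epsilon<M<0)\le1/8$. Since $\mathbb P(|\xi'|\ge2)<1/8$, the event $\{M\le-\epsilon,\ |\xi'|<2\}$ has probability at least $1/2$.

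This event is independent of $\{t\le\xi\le t+1\}$. The normal density satisfies $\Phi'(y+1)\le e^{-1/2}\Phi'(y)$ for $y\ge0$, so

$$
\mathbb P(t\le\xi\le t+1)\ge(1-e^{-1/2})\Phi(-t)\ge\Phi(-t)/3.
$$

On the intersection of the two events, every $x\in S$ satisfies

$$
\frac{Z_n(x)}{s(x)}\le\frac{\widetilde Z(x)}{s(x)}+|\xi-\xi'|\rho<a(x)-\epsilon+(t+3)\rho=a(x).
$$

This inequality says that $G_n(x)<L$, which proves (5). ∎

### 3.2 General Upper Bound

The next theorem compares the best observation with the upper confidence index $\mu+\beta s$, which the algorithm never computes. The multiplier $\beta$ may be smaller than $B$, a freedom that we use in Section 4.

**Theorem 1 (General upper bound).** There are constants $C_0,C_1,T_0$, depending only on $d$ and the constants in Assumptions 2 and 3, with the following property. Let $I\subseteq\{1,\dots,N\}$ be a deterministic set of $T\ge T_0$ rounds on which $0<\underline v\le v_n\le\overline v$. Let $\beta>0$ satisfy

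$$
T\,\Phi(-\beta/\underline v)\ge C_0\log^3T.\tag{6}
$$

Then, with probability at least $1-T^{-\alpha-2}$,

$$
\max_{z\in\mathcal D}\min_{n\in I}\bigl\{\mu_{n-1}(z)+\beta s_{n-1}(z)\bigr\}\le y_N^*+C_1\bigl(B+\overline v\sqrt{\log T}\bigr)T^{-\alpha}.\tag{7}
$$

In particular, if (6) holds with $\beta=B$, then with the same probability

$$
r_N\le\bigl(f^*-\max_{\mathcal D}f\bigr)+C_1\bigl(B+\overline v\sqrt{\log T}\bigr)T^{-\alpha}.\tag{8}
$$

*Proof.* By (2), the bound (7) with $\beta=B$ implies (8). We prove (7) in four steps, taking $C_0\ge1$ and $T_0\ge3$.

*Step 1. Parameters.* Let $t=\beta/\underline v$ and $p=\Phi(-t)$. Since $1\le Tp\le Te^{-t^2/2}$, we have $t\le\sqrt{2\log T}$ and $\beta\le\overline v\sqrt{2\log T}$. Set

$$
\eta=2C_{\rm sep}(T/16)^{-\alpha},\qquad u=\lambda(\eta)+\sqrt{2(\alpha+4)\log T},\qquad\omega=(B+\overline vu)\eta.
$$

For $T_0$ large, $T^{-\alpha}\le\eta\le1/2$. By Lemma 1, fewer than $T/16$ rounds have $s_{n-1}(x_n)\ge\eta$.

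By Lemma 2, the event $\mathcal E=\{\Lambda_n(\eta)\le u\text{ for all }n\in I\}$ has probability at least $1-T^{-\alpha-3}$. On $\mathcal E$, the bound (2) shows that for $n\in I$,

$$
s_{n-1}(x)<\eta\quad\Longrightarrow\quad G_n(x)\le f(x)+\omega.\tag{9}
$$

Write $U(z)$ for the minimum over $n\in I$ in (7). For deterministic $z\in\mathcal D$ and $L\in\mathbb R$, define the bad event

$$
\mathcal B(z,L)=\mathcal E\cap\{y_N^*<L-\omega\}\cap\{U(z)\ge L+\beta\eta\}.
$$

Steps 2 and 3 bound its probability.

*Step 2. Most rounds are unlikely to reach the level $L$.* On $\mathcal B(z,L)$, the implication (9) gives, for $n\in I$,

$$
\max_{\mathcal D}G_n\ge L\quad\Longrightarrow\quad s_{n-1}(x_n)\ge\eta.\tag{10}
$$

Hence fewer than $T/16$ rounds of $I$ reach $L$. Let $q_n=\mathbb P(\max_{\mathcal D}G_n\ge L\mid\mathcal F_{n-1})$. Lemma 3 yields

$$
\mathbb P\Bigl(\mathcal B(z,L),\ \sum_{n\in I}q_n\ge T/8\Bigr)\le e^{-T/64}.\tag{11}
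$$

Call a round $n\in I$ *quiet* if $q_n\le1/4$ and $s_{n-1}(z)>\eta$. This property is determined by $\mathcal F_{n-1}$. If $q_n\le1/4$, then $\mu_{n-1}(z)<L$, because otherwise $G_n(z)\ge L$ would have conditional probability at least $1/2$. On $\mathcal B(z,L)$, this forces $s_{n-1}(z)>\eta$. Therefore, on $\mathcal B(z,L)\cap\{\sum_Iq_n<T/8\}$, at least $T/2$ rounds are quiet.

*Step 3. Optimistic quiet rounds reduce the variance at $z$.* Call a round *successful* if it is quiet and the event in (5) occurs. By Lemma 5, a quiet round is successful with conditional probability at least $p/6$.

Consider a successful round on $\mathcal B(z,L)$. Since $v_nt\ge\beta$,

$$
G_n(x_n)\ge G_n(z)\ge\mu_{n-1}(z)+\beta s_{n-1}(z)\ge L.
$$

Thus $x_n\notin S$, while $s_{n-1}(x_n)\ge\eta$ by (10). The posterior correlation between $x_n$ and $z$ therefore exceeds $\rho$ in absolute value, and (3) gives

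$$
s_n(z)^2\le(1-\rho^2)\,s_{n-1}(z)^2.
$$

The variance at $z$ starts at most at one, never increases, and exceeds $\eta^2$ before every quiet round. So the number of successful rounds on $\mathcal B(z,L)$ is at most

$$
1+2\rho^{-2}\log(1/\eta)=1+128(t+3)^2\lambda(\eta)^2\log(1/\eta)\le C\log^3T.
$$

The constant $C$ does not depend on $C_0$. Choose $C_0\ge24C$, so that this number is at most $Tp/24$.

When at least $T/2$ rounds are quiet, the conditional success probabilities sum to at least $Tp/12$. Lemma 3 and (11) now give

$$
\mathbb P(\mathcal B(z,L))\le e^{-T/64}+e^{-Tp/96}\le2\exp\bigl(-C_0\log^3T/96\bigr).\tag{12}
$$

*Step 4. All points and levels.* We have $|U|\le B+\beta$ and $|U(z)-U(z')|\le(B+\beta)\|k_z-k_{z'}\|$. By Assumption 3, $\mathcal D$ contains an $\eta$-net for this pseudometric with at most $C\eta^{-d/\zeta}$ points. Let $L$ range over the multiples of $(B+\beta)\eta$ in $[-2(B+\beta),B+\beta]$.

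The number of pairs $(z,L)$ is polynomial in $T$. By (12), for $T_0$ large, the event $\mathcal E$ holds and none of their bad events occurs with probability at least $1-T^{-\alpha-2}$. In that case, take a net point $z$ within $\eta$ of a maximizer of $U$, and the largest level $L\le U(z)-\beta\eta$. Then

$$
y_N^*\ge L-\omega\ge\max_{\mathcal D}U-3(B+\beta)\eta-\omega.
$$

Since $\beta\le\overline v\sqrt{2\log T}$ and $u\le C\sqrt{\log T}$, this proves (7). ∎

**Remark 1 (Role of the optimism probability).** Theorem 1 improves (1) even for a fixed scale. The factor $p^{-\alpha}$ in (1) is at least $\exp(\alpha B^2/(2v^2))$. In (8), the probability $p$ affects only the budget condition (6).

### 3.3 Minimax-Optimal Schedules

**Corollary 1 (Cooling above the norm).** Suppose that the cooling constant satisfies $\theta>B$. There is a constant $C$, independent of $N$, of $\mathcal D$ and of $f$ in the ball, such that

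$$
\mathbb E\,r_N\le\bigl(f^*-\max_{\mathcal D}f\bigr)+CN^{-\alpha}.\tag{13}
$$

On $\mathcal D=\mathcal X$, moreover, $\mathbb E\,R_N\le C\sum_{n=1}^Nn^{-\alpha}$. For $N\ge2$, the bound (13) also holds when all $N$ rounds use the single scale $v=\theta/\sqrt{2\log N}$.

On a regular grid of mesh at most $N^{-\alpha/\zeta}$, the first term in (13) is $O(N^{-\alpha})$. For Matérn kernels, (13) therefore matches the lower bound of [4, Theorem 1] on $\mathcal X$ and on such grids. Since $R_N\ge Nr_N$ and $R_N\ge r_1$, the cumulative bound has optimal order whenever $\nu\ne d$.

Wang et al. [19] list the need for a known norm bound as a remaining difficulty of their capped algorithm. Theorem 1 places no restriction on the scales outside $I$, so several cooling schedules can be interleaved to avoid this need.

**Corollary 2 (No norm bound).** Write $n=2^jm$ with $m$ odd, and set $v_n=2^j/\sqrt{2\log(m+1)}$. On $\mathcal D=\mathcal X$, for all $B\ge1$ and $N\ge1$,

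$$
\sup_{\|f\|\le B}\mathbb E\,r_N\le CB^{1+\alpha}N^{-\alpha},
$$

where $C$ depends on neither $B$ nor $N$.

Both corollaries are proved in Appendix A.4.

## 4 Traps and the Critical Cooling Constant

In this section $\mathcal D=\mathcal X$, and the algorithm runs indefinitely with one schedule.

### 4.1 Traps and Their Depth

For a nonempty closed set $A\subseteq\mathcal X$, let $y_A=\max_Af$ and $\Gamma_A=\{x\in A:f(x)=y_A\}$. For $\beta>0$, call $A$ a **$\beta$-trap** if

$$
y_A<f^*\qquad\text{and}\qquad\mu_A+\beta s_A\le y_A\ \text{ on }\mathcal X.\tag{14}
$$

The trap is **thick** if $A$ contains a neighborhood of $\Gamma_A$ relative to $\mathcal X$. Let $\operatorname{dep}(f)$ be the supremum of the $\beta$ for which a $\beta$-trap exists, and let $\operatorname{dep}^\circ(f)$ be the same supremum for thick traps. An empty supremum is zero.

The second condition in (14) is an energy barrier. It says that every $g\in\mathcal H_k$ that agrees with $f$ on $A$ and exceeds $y_A$ somewhere satisfies $\frac12\|g\|^2>\frac12\|\mu_A\|^2+\frac12\beta^2$. In the analogy with annealing, the energy is $\frac12\|g\|^2$ and the temperature is $v_n^2\sim\frac12\theta^2/\log n$.

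At a maximizer $x^*$ of $f$, a $\beta$-trap satisfies

$$
\beta s_A(x^*)\le y_A-\mu_A(x^*)<f^*-\mu_A(x^*)\le\|f\|\,s_A(x^*).\tag{15}
$$

Hence $\beta<\|f\|$, and $\operatorname{dep}^\circ(f)\le\operatorname{dep}(f)\le\|f\|$.

**Theorem 2 (Fast convergence or a trap).** Let the cooling constant be $\theta>0$. Almost surely, exactly one of the following holds:

1. $r_N=O(N^{-\alpha})$.
2. The closure of $\{x_n:n\ge1\}$ is a $\theta$-trap, and so $\inf_Nr_N>0$.

The first alternative holds almost surely if $\theta>\operatorname{dep}(f)$, and also if $\theta\ge\|f\|$.

*Proof.* Let $I_N=\{n:N/2<n\le N\}$. On $I_N$, the smallest and largest scales are both $(\theta+o(1))/\sqrt{2\log N}$. For $0<\beta<\theta$, therefore,

$$
|I_N|\,\Phi(-\beta/\underline v)=N^{1-\beta^2/\theta^2+o(1)},\tag{16}
$$

and (6) holds for large $N$. Apply Theorem 1 and the Borel–Cantelli lemma. Almost surely, for every rational $\beta\in(0,\theta)$ and all sufficiently large $N$,

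$$
\min_{n\in I_N}\{\mu_{n-1}(z)+\beta s_{n-1}(z)\}\le y_N^*+CN^{-\alpha}\qquad\text{for all }z\in\mathcal X.\tag{17}
$$

Let $A$ be the closure of the set of queries. Since $x\mapsto k_x$ is continuous, $P_n\to P_A$ strongly and $y_N^*\to y_A$. Letting $N\to\infty$ and then $\beta\uparrow\theta$ in (17) gives $\mu_A+\theta s_A\le y_A$. If $y_A<f^*$, then $A$ is a $\theta$-trap.

Otherwise $A$ contains a maximizer $z$, and $\mu_A(z)=f^*$. Applying (2) to $g=(P_A-P_n)f$, for which $P_ng=0$, gives

$$
f^*-\mu_n(z)\le\|(P_A-P_n)f\|\,s_n(z).
$$

The norm on the right tends to zero. For any fixed $\beta$, the left side of (17) at this $z$ is thus at least $f^*$ for large $N$, and $r_N\le CN^{-\alpha}$. The final assertion follows from the definition of $\operatorname{dep}(f)$ and from (15). ∎

### 4.2 Two Key Lemmas on Traps

From here on, $k$ is a Matérn kernel. Both lemmas are proved in Appendix B.

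**Lemma 6 (Thick traps capture the algorithm).** If $A$ is a thick $\beta$-trap and the cooling constant satisfies $\theta<\beta$, then $\mathbb P(f(x_n)\le y_A\text{ for all }n)>0$.

*Proof sketch.* With positive probability, the first queries approximate $A$. Later queries near $\Gamma_A$ then leave the barrier almost unchanged. The probability of querying anywhere else in round $n$ is summable in $n$.

**Lemma 7 (Thickening).** If $\nu<1$ and a $\beta$-trap exists, then a thick $\beta'$-trap exists for every $0<\beta'<\beta$.

*Proof sketch.* Conditions (4) and (14) force $A$ to be asymptotically dense near $\Gamma_A$. Adding a small neighborhood of $\Gamma_A$ to $A$ then changes the posterior mean by a function of small RKHS norm.

### 4.3 The Critical Constant

**Theorem 3 (Individual objectives).** Let $k$ be a Matérn kernel and let $f\in\mathcal H_k$.

1. If $\theta>\operatorname{dep}(f)$, then $r_N=O(N^{-\nu/d})$ almost surely.
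2. If $\theta<\operatorname{dep}^\circ(f)$, then $\mathbb P(\inf_Nr_N>0)>0$.
3. If $\nu<1$, then $\operatorname{dep}^\circ(f)=\operatorname{dep}(f)$, so this number is the critical cooling constant of $f$.

*Proof.* The three parts follow from Theorem 2, Lemma 6 and Lemma 7, respectively. ∎

For a thick trap, the points of $\Gamma_A$ are local maximizers that are not global. So if $\nu<1$ and $f$ has no such point, every $\theta>0$ gives the rate $N^{-\nu/d}$ almost surely, however large $\|f\|$ is.

Over an RKHS ball, the threshold is exact for every smoothness.

**Theorem 4 (Sharp transition).** Let $k$ be a Matérn kernel with any $\nu>0$ and $d\ge1$, and let $B>0$.

1. If $\theta>B$, then $\sup_{\|f\|\le B}\mathbb E\,r_N=\Theta(N^{-\nu/d})$.
2. If $\theta\ge B$, then every $f$ with $\|f\|\le B$ satisfies $r_N=O(N^{-\nu/d})$ almost surely.
3. If $\theta<B$, there is one objective $f$ with $\|f\|\le B$ for which $\mathbb P(\inf_Nr_N>0)>0$. In particular, $\inf_N\mathbb E\,r_N>0$.

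*Proof.* Part 1 combines Corollary 1 with [4, Theorem 1], by which every strategy, randomized or not, has worst-case expected regret at least $cN^{-\nu/d}$. Part 2 follows from Theorem 2.

For part 3, choose $\theta<\beta<a<b<B$. Fix a smooth $\psi:\mathcal X\to[0,1]$ that has maximum one and vanishes near the center of the cube. Let $A$ be the complement in $\mathcal X$ of the open ball of radius $h$ about the center, where $h$ is so small that $\psi$ vanishes on the closed ball.

Let $z$ maximize $s_A$ and put $\sigma=s_A(z)$. By (4), $\sigma>0$, so $z$ lies in the ball. By Assumption 3, $\sigma\le L_kh^\zeta$. The function $e=P_A^\perp k_z/\sigma$ has norm one, vanishes on $A$, and satisfies $e(z)=\sigma$. Define

$$
f=a\sigma\psi+be.
$$

For small $h$, we have $\|f\|\le a\sigma\|\psi\|+b\le B$. Moreover, $y_A=a\sigma<b\sigma=f(z)$.

On $A$, we have $\mu_A+\beta s_A=f\le y_A$. In the ball, $\psi=0$ and $\mu_A=a\sigma P_A\psi$, so (2) gives

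$$
\mu_A+\beta s_A\le a\|\psi\|\sigma^2+\beta\sigma\le a\sigma
$$

for small $h$. Thus $A$ is a $\beta$-trap. It is thick because $\Gamma_A=\{\psi=1\}$ does not meet the closed ball. Lemma 6 completes the proof. ∎

## 5 Conclusions

The logarithmic penalty of GP-TS can be removed by choosing its scale. Optimistic samples can be almost as rare as one per run, up to a factor $\log^3N$, without slowing convergence. For Matérn kernels this yields a transition at $v_n\sim B/\sqrt{2\log n}$, with the minimax rate on one side and failure to converge on the other.

Three questions remain open. At $\theta=B$ we have an almost sure rate for each objective, but not the worst-case expected rate. For $\nu\ge1$, the threshold of an individual objective is only bracketed by $\operatorname{dep}^\circ(f)$ and $\operatorname{dep}(f)$. Finally, our lower bound concerns schedules indexed by the round, and does not identify the critical constant for a single scale tuned to the budget.

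## Appendix A. Proofs for Section 3

### A.1 Lemma 2: Normalized Envelope

Condition on the history. The map $g\mapsto g/\max\{\|g\|,\eta\}$ is the metric projection of $g/\eta$ onto the unit ball of $\mathcal H_k$, so it is $1/\eta$-Lipschitz. Apply it to $g=P_{n-1}^\perp k_x$. It follows that $Y=Z_n/\max\{s_{n-1},\eta\}$ has variance at most one, and that $Y(x)-Y(x')$ has standard deviation at most $L_k|x-x'|^\zeta/\eta$.

In the canonical metric of $Y$, the cube has diameter at most two. Its covering number at radius $\epsilon\le2$ is at most $(C/(\eta\epsilon))^{d/\zeta}$. Dudley's entropy bound [10] gives

$$
\mathbb E\max|Y|\le1+C\int_0^2\sqrt{\log\bigl(C/(\eta\epsilon)\bigr)}\,d\epsilon\le C_\lambda\sqrt{\log(1/\eta)}.
$$

The tail bound is the Borell–TIS inequality [2, Theorem 2.1.1], applied to the process $(x,\pm)\mapsto\pm Y(x)$, whose variances are at most one. ∎

### A.2 Lemma 3: Conditional Counting

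This is the Chernoff argument of [19, Lemma 2] with random success probabilities. Let $\pi_n=\mathbb E[O_n\mid\mathcal F_{n-1}]$. Then $\mathbb E[2^{-O_n}\mid\mathcal F_{n-1}]=1-\pi_n/2\le e^{-\pi_n/2}$, so $\prod_{n\in I}2^{-O_n}e^{\pi_n/2}$ has expectation at most one. On the event in the lemma, this product is at least $e^{m(1-\log2)/2}\ge e^{m/8}$. Markov's inequality finishes the proof. ∎

### A.3 Lemma 4: Anti-Concentration

First let $S$ be finite. Write $Y_i=\langle u_i,g\rangle$, with $g$ a standard Gaussian vector and $|u_i|=1$. The function $F(g)=\max_i(\langle u_i,g\rangle-a_i)$ is convex, and $|\nabla F|=1$ almost everywhere.

Let $F_\delta$ be a mollification of $F$. It is smooth and convex, with bounded second derivatives, and its gradient lies in the convex hull of the $u_i$. Let $\varphi:\mathbb R\to[0,1]$ be nondecreasing with a bounded continuous derivative. Gaussian integration by parts gives

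$$
\mathbb E\bigl[\varphi'(F_\delta)|\nabla F_\delta|^2\bigr]=\mathbb E\bigl[\varphi(F_\delta)\bigl(\langle g,\nabla F_\delta\rangle-\Delta F_\delta\bigr)\bigr]\le\mathbb E\max_i|Y_i|,
$$

because $\Delta F_\delta\ge0$. By bounded convergence as $\delta\to0$, we obtain $\mathbb E\varphi'(F)\le\mathbb E\max_i|Y_i|$. Letting $\varphi'$ increase to $\epsilon^{-1}\mathbf 1_{(-\epsilon,0)}$ proves the finite case.

For general $S$, take increasing finite subsets with dense union. Their maxima converge to $\max_S(Y-a)$. Since $(-\epsilon,0)$ is open, Fatou's lemma gives the claim. ∎

### A.4 Corollaries 1 and 2

*Proof of Corollary 1.* Use $I=\{n:N/2<n\le N\}$ and $\beta=B$. The computation (16) verifies (6) for large $N$, both for the schedule and for the single scale. In both cases $\overline v\sqrt{\log T}$ is bounded. Taking expectations in (8), with $r_N\le2B$ on the exceptional event, proves (13). Small values of $N$ are absorbed into $C$.

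For the cumulative regret, let $n\ge2$ and $\eta_n=n^{-\alpha}/2$. The sample interpolates the observations, so $G_n(x_n)\ge y_{n-1}^*$. Hence

$$
f^*-f(x_n)\le r_{n-1}+G_n(x_n)-f(x_n)\le r_{n-1}+\bigl(B+v_n\Lambda_n(\eta_n)\bigr)\bigl(s_{n-1}(x_n)+\eta_n\bigr).
$$

By Lemma 2 with $t=2\sqrt{\log n}$, we have $v_n\Lambda_n(\eta_n)\le C$ outside an event of probability $n^{-2}$. On that event the regret of the round is at most $2B$. By Lemma 1, the $j$th largest of the values $s_{n-1}(x_n)$, $n\le N$, is at most $C_{\rm sep}j^{-\alpha}$. Summing over $n$ and using (13) proves the claim. ∎

*Proof of Corollary 2.* Choose $j$ with $2B\le2^j<4B$, and put $M=N/2^j$. Let

$$
I=\{2^jm:\ m\text{ odd},\ M/2<m\le M\}.
$$

For large $M$, we have $T=|I|\asymp M$, $\overline v\le CB/\sqrt{\log M}$, and $B/\underline v\le\frac12\sqrt{2\log(M+1)}$. Hence $T\Phi(-B/\underline v)\ge M^{3/4-o(1)}$. So (6) holds for $M\ge M_0$, with $M_0$ independent of $B$, and (8) gives $\mathbb E\,r_N\le CBM^{-\alpha}$. For $M<M_0$, the same bound follows from $r_N\le2B$. Finally, $M>N/(4B)$. ∎

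## Appendix B. Proofs for Section 4

Write $\Gamma=\Gamma_A$ and $\Gamma^\delta=\{x\in\mathcal X:\operatorname{dist}(x,\Gamma)\le\delta\}$. Open sets are relative to $\mathcal X$.

### B.1 Lemma 6: Thick Traps Capture the Algorithm

*Step 1. A margin.* Choose $\delta>0$ with $F:=\Gamma^\delta\subseteq A$, and let $K=\{x\in\mathcal X:\operatorname{dist}(x,\Gamma)\ge\delta\}$. Fix $\theta<\theta_0<\theta_1<\beta$.

The continuous function $\mu_A+\theta_1s_A$ is smaller than $y_A$ at every point of $K$. For $x\in A$, it equals $f(x)<y_A$. For $x\notin A$, the claim follows from (14), since $s_A(x)>0$ by (4). By compactness, there is $\epsilon>0$ such that

$$
\mu_A+\theta_1s_A\le y_A-4\epsilon\quad\text{on }K.\tag{B.1}
$$

*Step 2. A stable family of finite designs.* Choose distinct points $z_1,z_2,\dots$ that are dense in $A$, with $z_1\in\Gamma$ and $\operatorname{dist}(z_i,\Gamma)\ne\delta$ for all $i$. This is possible because, by convexity of $\mathcal X$, the set $F$ is the closure of $\{x\in\mathcal X:\operatorname{dist}(x,\Gamma)<\delta\}$.

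The projections $P_{\{z_1,\dots,z_m\}}$ converge strongly to $P_A$, and hence uniformly on the compact set $\mathcal C=\{f\}\cup\{k_x:x\in\mathcal X\}$. Put $\gamma=\epsilon/(3+3\theta_1)$. Fix $m$ such that $X^0=\{z_1,\dots,z_m\}$ satisfies $\|(P_A-P_{X^0})g\|\le\gamma$ for all $g\in\mathcal C$.

Let $X'=\{x_1,\dots,x_m\}$, where each $x_i$ lies in a small open neighborhood $V_i$ of $z_i$. We take $V_i\subseteq F$ when $z_i\in F$. Call a finite set $X$ *admissible* if $X'\subseteq X\subseteq X'\cup F$ for some such $X'$. Since these projections are nested,

$$
\|(P_X-P_A)g\|\le\|(P_{X'\cup F}-P_{X'})g\|+\|(P_{X'}-P_A)g\|.\tag{B.2}
$$

At $X'=X^0$, each term on the right is at most $\gamma$ for $g\in\mathcal C$, because $X^0\cup F\subseteq A$.

The vectors $k_{z_i}$ are linearly independent, and so are the vectors $P_F^\perp k_{z_i}$ with $z_i\notin F$. Both facts follow by pairing with small smooth bumps centered at the $z_i$. Consequently, $P_{X'}$ and $P_{X'\cup F}$ are continuous in operator norm at $(z_1,\dots,z_m)$.

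Shrink the $V_i$ so that the right side of (B.2) is at most $3\gamma$ on $\mathcal C$. Then $|\mu_X-\mu_A|\le3\gamma$ and $|s_X-s_A|\le3\gamma$. By (B.1), every admissible $X$ satisfies

$$
\mu_X+\theta_1s_X\le y_A-3\epsilon\quad\text{on }K.\tag{B.3}
$$

Shrink the neighborhoods further so that $f\le y_A$ on every $V_i$ and $f>y_A-\epsilon$ on $V_1$. This is possible because $V_i\subseteq A$ when $z_i\in F$, and $f(z_i)<y_A$ otherwise.

*Step 3. Escape probabilities are summable.* Fix $0<\eta\le\min\{1/2,\epsilon/\theta_1\}$. Suppose that the design before round $n$ is admissible, that $x_1\in V_1$, and that $v_n\Lambda_n(\eta)\le\theta_1$. By (B.3),

$$
G_n\le y_A-2\epsilon<f(x_1)=G_n(x_1)\quad\text{on }K.
$$

Hence $x_n\in F$, and the design remains admissible.

For large $n$ we have $v_n\le\theta_0/\sqrt{2\log n}$. Since $\eta$ is fixed, Lemma 2 gives the deterministic bound

$$
\mathbb P\bigl(v_n\Lambda_n(\eta)>\theta_1\mid\mathcal F_{n-1}\bigr)\le\exp\Bigl(-\tfrac12\bigl(\tfrac{\theta_1}{\theta_0}\sqrt{2\log n}-\lambda(\eta)\bigr)^2\Bigr)=n^{-\theta_1^2/\theta_0^2+o(1)}.
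$$

Choose $n_0\ge m$ such that these bounds hold for $n>n_0$ and sum to at most $1/2$ over that range.

*Step 4. The trap is entered with positive probability.* Given any history, $x_n$ falls in any prescribed nonempty open set $V$ with positive probability. To see this, take a smooth function $\psi$ with maximum one that is supported in $V$ and vanishes at the previous queries. It belongs to the range of $P_{n-1}^\perp$, which is the Cameron–Martin space of $Z_n$. That space lies in the support of the law of $Z_n$ on $C(\mathcal X)$ [3, Theorem 3.6.1]. So the event $\|v_nZ_n-(2B+3)\psi\|_\infty<1$ has positive probability. Since $|\mu_{n-1}|\le B$, it forces $x_n\in V$.

It follows that, with positive probability, $x_i\in V_i$ for $i\le m$ and $x_i\in V_1$ for $m<i\le n_0$. Given this event, Step 3 shows that all later queries lie in $F$ with probability at least $1/2$. All queries then have value at most $y_A$. ∎

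### B.2 Lemma 7: Thickening

Let $A$ be a $\beta$-trap, and let $u=f-\mu_A$, which vanishes on $A$. Write $\Pi_\delta=P_{A\cup\Gamma^\delta}$, where $\delta\to0$ along reciprocals of integers. Steps 1–3 show that

$$
\|\mu_{A\cup\Gamma^\delta}-\mu_A\|=\|\Pi_\delta u\|\longrightarrow0.\tag{B.4}
$$

The cutoff argument is of the kind used for spectral synthesis in Sobolev spaces [1]. Constants below may depend on $f$ and $A$, but not on $\delta$.

*Step 1. The trap is dense near $\Gamma$.* For $\nu<1$, the space $H^\tau$ embeds continuously in the Hölder space $C^{0,\nu}(\mathcal X)$, and smooth functions are dense in $H^\tau$. Each of its elements therefore has modulus of continuity $o(h^\nu)$. Since $\mu_A=y_A$ on $\Gamma$, the bounds (4) and (14) give, for each fixed $R$ and uniformly in $x\in\Gamma^{R\delta}$,

$$
c\beta\operatorname{dist}(x,A)^\nu\le y_A-\mu_A(x)=o(\delta^\nu).
$$

Partition $\mathcal X$ into cubes of side $\delta$. In every closed cube $Q$ that meets $\Gamma^{2\delta}$, the set $A\cap Q$ thus has fill distance $o(\delta)$, uniformly in $Q$.

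*Step 2. A local Poincaré inequality.* Let $|\cdot|_\tau$ denote the Sobolev–Slobodeckij seminorm. For a function $g\in H^\tau$ on the unit cube, the Bramble–Hilbert lemma [11] provides a polynomial $q$ of degree less than $\tau$ with $\|g-q\|_{H^\tau}\le C|g|_\tau$. Since $\tau>d/2$, also $\|g-q\|_\infty\le C|g|_\tau$.

Suppose that $g$ vanishes on a set with sufficiently small fill distance. Polynomials of bounded degree satisfy $\|\nabla q\|_\infty\le C\|q\|_\infty$, so $\|q\|_\infty$ is at most twice the supremum of $|q|$ on that set. Hence $\|q\|_\infty\le C|g|_\tau$ and $\|g\|_{H^\tau}\le C|g|_\tau$.

Rescale this inequality to the cubes of Step 1 and sum its squares. The squared seminorms on disjoint cubes sum to at most $|u|_\tau^2$. For small $\delta$ and every multi-index $\kappa$ with $|\kappa|\le\tau$, we obtain

$$
\|\partial^\kappa u\|_{L^2(\Gamma^{2\delta})}\le C\delta^{\tau-|\kappa|}.\tag{B.5}
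$$

*Step 3. A cutoff.* Take a smooth $\chi_\delta:\mathcal X\to[0,1]$ that equals one on $\Gamma^\delta$, is supported in $\Gamma^{2\delta}$, and satisfies $|\partial^\kappa\chi_\delta|\le C_\kappa\delta^{-|\kappa|}$. We claim that $\|\chi_\delta u\|_{H^\tau}\le C$.

Write $\tau=\ell+\sigma$ with $\ell$ an integer and $0\le\sigma<1$. Leibniz's rule and (B.5) bound the $H^\ell$ norm, which suffices if $\sigma=0$. If $\sigma>0$, we must also bound in $H^\sigma$ each term $g=\partial^{\kappa'}\chi_\delta\,\partial^\kappa u$ with $|\kappa|+|\kappa'|=\ell$.

If $|\kappa|<\ell$, then (B.5) gives $\|g\|_{L^2}\le C\delta^\sigma$ and $\|g\|_{H^1}\le C\delta^{\sigma-1}$. Interpolation yields $\|g\|_{H^\sigma}\le C\|g\|_{L^2}^{1-\sigma}\|g\|_{H^1}^\sigma\le C$.

If $|\kappa|=\ell$, put $w=\partial^\kappa u$. Only pairs $(x,x')$ with a point in $\Gamma^{2\delta}$ contribute to $|\chi_\delta w|_\sigma$, and by symmetry we may take that point to be $x$. We use

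$$
|\chi_\delta(x)w(x)-\chi_\delta(x')w(x')|\le|w(x)-w(x')|+C|w(x)|\min\{1,|x-x'|/\delta\}.
$$

Squaring and integrating against $|x-x'|^{-d-2\sigma}$ gives

$$
|\chi_\delta w|_\sigma^2\le C|w|_\sigma^2+C\delta^{-2\sigma}\|w\|_{L^2(\Gamma^{2\delta})}^2\le C,
$$

by (B.5). This proves the claim.

The functions $\chi_\delta u$ are thus bounded in $\mathcal H_k$. They tend to zero uniformly, because $u$ is continuous and vanishes on $\Gamma$. They therefore tend to zero weakly in $\mathcal H_k$. The projections $\Pi_\delta$ decrease, so $\Pi_\delta u$ converges strongly. Since $(1-\chi_\delta)u$ vanishes on $A\cup\Gamma^\delta$,

$$
\|\Pi_\delta u\|^2=\langle\Pi_\delta u,u\rangle=\langle\Pi_\delta u,\chi_\delta u\rangle\longrightarrow0.
$$

This is (B.4).

*Step 4. The thick trap.* Let $A'=A\cup\Gamma^\delta$, with $\delta$ so small that $\|\mu_{A'}-\mu_A\|\le\beta-\beta'$. This difference vanishes on $A$, so (2) gives $\mu_{A'}\le\mu_A+(\beta-\beta')s_A$. Since $s_{A'}\le s_A$,

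$$
\mu_{A'}+\beta's_{A'}\le\mu_A+\beta s_A\le y_A\quad\text{on }\mathcal X.
$$

For $x\in A'\setminus A$, we have $f(x)=\mu_{A'}(x)\le y_A-\beta's_A(x)<y_A$. Hence $y_{A'}=y_A$ and $\Gamma_{A'}=\Gamma$. So $A'$ is a thick $\beta'$-trap. ∎
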